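# The Slow Global Phase of Derivative Interpolating Subspace Frameworks on Dense Hermitian Spectra

Claude

*Autonomous unpublished manuscript*

**Abstract.** The subspace frameworks of Aziz, Mengi and Voigt seek the eigenvalue closest to a target by Hermite interpolation at the current estimate. We ask how many iterations they need to get near that eigenvalue. We treat Hermitian pencils $M-sI$ in exact arithmetic, with partition parameter one and a real target to the left of the spectrum, and follow the iteration as long as no estimate is exactly an eigenvalue of $M$ or of its leading block. Suppose that around the first estimate the spectral measure is comparable to Lebesgue measure down to a scale $h$. We prove that $\ell$ further iterations move the estimate by $O(\sqrt{h\ell\log(\ell+1)})$, for $\ell$ up to order $1/(h\log^3(1/h))$. For regular spectral measures and interpolation parameter $q\ge2$, this is the exact order for $\ell$ up to order $1/(h\log(1/h))$. Consequently, for $q\ge2$, reaching a fixed small accuracy on the $n\times n$ second difference matrix takes $\Theta(n/\log n)$ iterations, whereas a fixed shift at the target needs $O(1)$ linear solves. The lower bound also holds for a family of matrices whose wanted eigenvalue is well separated.

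## 1. Introduction

A subspace method for the eigenvalue closest to a target $\tau$ can solve its linear systems at $\tau$, or it can move the shift to the current estimate. The second choice costs a factorization per iteration, but gives fast local convergence. The frameworks of Aziz, Mengi and Voigt [1] are of this kind. They partition a matrix-valued function and project its large leading block. The subspaces are expanded with $q$ blocks of vectors per iteration, so that the reduced Schur complement Hermite interpolates the full one at the latest estimate.

Under non-degeneracy assumptions, [1] proves local convergence of order at least two for $q\ge2$. Its experiments also show the largest gains over a fixed shift when the target is away from the spectrum. For such a target, the first estimate need not be near the wanted eigenvalue. This leads to the question studied here: *how fast do the estimates travel through the part of the spectrum in between, and how much do the derivatives help?*

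We answer it for $T(s)=M-sI$ with $M\in\mathbb C^{n\times n}$ Hermitian, partition parameter one, and $\tau<\lambda_{\min}(M)$. If the eigenvalues around the first estimate $\lambda_1$ have spacings and weights of order $1/n$, in the sense of Assumptions 2.2 and 2.3, and if $q\ge2$, then
$$
\lambda_1-\lambda_{\ell+1}\asymp\sqrt{\ell\log(\ell+1)/n}\qquad\text{for }1\le\ell\le cn/\log n. \tag{1.1}
$$
The upper bound holds for every $q\ge1$ under a weaker assumption, in a slightly shorter range. For locally equispaced eigenvalues with locally equal weights, and while the distance travelled is small, we determine the asymptotic constant in (1.1) within a factor $\sqrt{(q+1)/(q-1)}$.

Informally, a solve at a point inside a dense spectrum returns a vector concentrated on a few neighboring eigenvectors. Its coupling to the initial subspace is of order $n^{-1/2}$. The next estimate therefore obeys an approximate secular equation $\lambda_1-z\approx n^{-1}\sum_i(\lambda_i-z)^{-1}$, which leads to (1.1). The main task is to justify this for nearly $n$ adaptively chosen poles, which may lie arbitrarily close to eigenvalues.

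In our setting the framework is a rational Krylov method [2]. For $q=1$ its expansion step is that of the Jacobi–Davidson method [3] with exact solves. It is known in practice that early Ritz values can be poor shifts, and [4] recommends using the target at first. Aishima [5] proves global convergence of Jacobi–Davidson for symmetric matrices, without a bound on the number of iterations. Exact stagnation, where the subspace stops growing, is studied in [6, 7]; here the subspace keeps growing. Recent analyses of related methods concern extraction from an already accurate subspace [8] or local convergence [9, 10]. The closest quantitative work is by Beckermann, Güttel and Vandebril [11], who describe rational Ritz values after a number of steps proportional to $n$ when the limiting distribution of the poles is given. We know of no earlier rate for the global phase when the poles are the Ritz values themselves.

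**Outline.** Section 2 restates the framework in terms of rational functions, and Section 3 analyzes the projected problem. Section 4 proves the bounds on the speed of the iterates. Section 5 quantifies the effect of $q$, and Section 6 applies the results to explicit matrices.

## 2. The Framework for Hermitian Pencils

### 2.1. The Subspace Method

Write
$$
M=\begin{bmatrix}A&b\\ b^*&\alpha\end{bmatrix},\qquad \mathcal R(s)=b^*(A-sI)^{-1}b-\alpha+s,\qquad \alpha\in\mathbb R.
$$
Starting from $\lambda_0=\tau<\lambda_{\min}(M)$, the method of [1, Section 3] forms
$$
\mathcal V_\ell=\operatorname{span}\{(A-\lambda_iI)^{-j}b:\ 0\le i\le\ell,\ 1\le j\le q\}
$$
and takes for $\lambda_{\ell+1}$ the smallest Ritz value of $M$ on $\mathcal V_\ell\oplus\mathbb C$. All interpolation points are real, so the one-sided and two-sided variants coincide. We put
$$
D_\ell:=\lambda_1-\lambda_{\ell+1}.
$$

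We stop if an iterate is an eigenvalue of $A$ (a breakdown) or of $M$ (an eigenvalue has been hit exactly). *All statements refer to the iterates generated up to that point.* Lemma 2.1 shows that such a stop is exceptional.

Let $e$ be the last column of $I$, and let $\mu$ be the spectral measure of $M$ with respect to $e$. Then
$$
g(s):=\int\frac{d\mu(t)}{t-s}=-\frac1{\mathcal R(s)},\qquad (M-sI)^{-1}e=g(s)\begin{bmatrix}-(A-sI)^{-1}b\\1\end{bmatrix}.
$$
We identify $f(M)e$ with $f\in L^2(\mu)$, whose inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Differentiating the second identity shows that $\mathcal V_\ell\oplus\mathbb C$ corresponds to
$$
\mathcal S_\ell=\operatorname{span}\{1,\ (t-\lambda_i)^{-j}:\ 0\le i\le\ell,\ 1\le j\le q\}.
$$
Real coefficients suffice. With $Q_z(u,v):=\int(t-z)uv\,d\mu$, the iteration is characterized by
$$
Q_z\text{ is positive semidefinite on }\mathcal S_\ell\iff z\le\lambda_{\ell+1}. \tag{2.1}
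$$

If $v\in\mathcal S_\ell$ and $s\notin\{\lambda_0,\dots,\lambda_\ell\}$, then $v_{[s]}(t):=(v(t)-v(s))/(t-s)$ belongs to $\mathcal S_\ell$. Hence a Ritz function $\psi\in\mathcal S_\ell$ of norm one, with Ritz value $\theta\notin\{\lambda_0,\dots,\lambda_\ell\}$, satisfies
$$
\langle v,\psi\rangle=v(\theta)\langle1,\psi\rangle+Q_\theta(v_{[\theta]},\psi)=v(\theta)\langle1,\psi\rangle\qquad(v\in\mathcal S_\ell). \tag{2.2}
$$
In particular $\psi(\theta)\langle1,\psi\rangle=1$, and $\theta$ is simple.

**Lemma 2.1.**

**(i)** We have $\lambda_1>\lambda_2>\cdots$.

**(ii)** Fix $\tau$ and $n$ distinct eigenvalues. For almost every choice of positive masses of $\mu$, no iterate $\lambda_{\ell+1}$ with $2q(\ell+1)+3\le n$ is an eigenvalue of $A$ or $M$.

*Proof.* (i) The iterates are nonincreasing from $\lambda_1$ on. At a first equality $\lambda_{\ell+1}=\lambda_\ell$, the minimizer $\psi$ on $\mathcal S_{\ell-1}$ is also a Ritz function on $\mathcal S_\ell$. Then $\langle1,\psi\rangle=Q_{\lambda_\ell}((t-\lambda_\ell)^{-1},\psi)=0$, contradicting (2.2).

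(ii) Scaling $\mu$ does not affect the iterates, so let the masses range over the positive orthant. We use induction on $\ell$. On the open set where it is defined, $\theta=\lambda_{\ell+1}$ depends smoothly on the masses. Let $\psi$ be its Ritz function.

Let $\mathcal Z_\ell$ consist of the rational functions with poles of order at most $2q$ at $\lambda_0,\dots,\lambda_\ell$, at most a simple pole at infinity, and no other poles. Put $\mathcal Z_{-1}=\{0\}$. The integrals of the functions in $\mathcal Z_\ell$ determine $\lambda_1,\dots,\lambda_{\ell+1}$. By (i), $(t-\theta)\psi^2\notin\mathcal Z_{\ell-1}$ and $(t-\theta)^{-1}\notin\mathcal Z_\ell$. The bound on $n$ preserves these independence relations on the spectrum.

So some perturbation of the masses fixes $\lambda_1,\dots,\lambda_\ell$ and moves $\theta$ to first order. If $\theta$ is not an atom, another fixes $\theta$ and moves $g(\theta)$. The sets where $\theta$ is an atom or a zero of $g$ are therefore null, and the zeros of $g$ are the eigenvalues of $A$. ∎

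### 2.2. Assumptions and First Consequences

**Assumption 2.2 (Flatness).** For given $K\ge2$ and $h>0$, we have $\|M\|_2\le K$ and $-2K\le\tau\le\lambda_{\min}(M)-1/K$. There is a compact interval $\mathcal I\ni\lambda_1$ such that every closed interval of length $h$ in $\mathcal I^+:=\mathcal I+[-1/K,1/K]$ has $\mu$-measure between $h/K$ and $Kh$.

**Assumption 2.3 (Regularity).** In addition, the atoms of $\mu$ in $\mathcal I^+$ have masses and mutual distances at least $h/K$, and $|g(x+\mathrm ih)|\le K$ for $x\in\mathcal I^+$.

Assumption 2.2 is in force throughout Sections 2.2–5. There, $c,C,C_0,C_1,\dots$ denote positive constants depending only on $K$ and $q$, and $h$ is smaller than such a constant. We write $L:=\log(1/h)$, and call a real point *inner* if it is within $1/(2K)$ of $\mathcal I$.

Let $\varphi\in\mathcal S_0$ be the Ritz function of norm one for $\lambda_1$, with its sign chosen so that $a:=\langle1,\varphi\rangle>0$.

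**Lemma 2.4.**

**(i)** For inner $x$ and $h\le y\le1$, we have $\operatorname{Im}g(x+\mathrm iy)\le C$ and $|g(x+\mathrm iy)|\le CL$.

**(ii)** For $v\in\mathcal S_0$ and $s\in[\lambda_{\min}(M),\lambda_{\max}(M)]$, we have $|v(s)|+|v'(s)|+\|v_{[s]}\|\le C\|v\|$.

**(iii)** We have $c\le a\le1$, and the other Ritz values on $\mathcal S_0$ exceed $\lambda_1+c$.

*Proof.* For (i), cover $\mathcal I^+$ by intervals of length $h$ and sum. The rest of $\mu$ contributes at most $2K$.

For (ii), take $q+1$ subintervals of $\mathcal I^+$ with lengths and mutual distances at least $c$. Each contains an atom at which $|v|\le C\|v\|$. Lagrange interpolation then bounds the coefficients of $v$ as a polynomial in $1/(t-\tau)$.

For (iii), combine $a\varphi(\lambda_1)=1$ with (ii). Any other Ritz pair $(\theta,\psi)$ has $\psi(\lambda_1)=0$ and $|\psi(\theta)|\ge1$ by (2.2), while $|\psi'|\le C$. ∎

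## 3. The Projected Problem

### 3.1. An Orthonormal Rational Basis

Let $\lambda_1\ge s_1\ge s_2\ge\cdots$ be points that are not atoms. Unless stated otherwise, they are $\lambda_1,\lambda_2,\dots$, each repeated $q$ times. Define
$$
\mathcal U_j=\Big\{p(t)\Big/\prod_{i\le j}(t-s_i):\ \deg p<j\Big\},\qquad \operatorname{res}u:=\lim_{t\to\infty}tu(t),
$$
so that $\mathcal S_\ell=\mathcal S_0+\mathcal U_{q\ell}$. We only need $j\le C/(hL)$. Since $\mu$ has at least $c/h$ atoms, the inner product is definite on these spaces.

Choose real functions $p_1,p_2,\dots$ so that the first $j$ form an orthonormal basis of $\mathcal U_j$, and set
$$
\beta_j=\operatorname{res}p_j,\qquad\gamma_j=\langle p_j,1\rangle.
$$
Because $(t-s_j)p_j-\beta_j\in\mathcal U_{j-1}$, we have
$$
\langle tp_j,p_i\rangle=s_j\delta_{ij}+\beta_j\gamma_i\qquad(i\ge j). \tag{3.1}
$$
This is the known diagonal-plus-semiseparable structure [12]. By symmetry it gives
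$$
(t-s_j)p_j=\beta_j+\sum_{i<j}(\gamma_j\beta_i-\beta_j\gamma_i)p_i=\beta_j\Phi_{j-1}+\gamma_j\Psi_{j-1}, \tag{3.2}
$$
where $\Phi_j=1-\sum_{i\le j}\gamma_ip_i$ and $\Psi_j=\sum_{i\le j}\beta_ip_i$.

For $\operatorname{Im}\zeta>0$, put
$$
\hat p_j(\zeta)=\int\frac{p_j\,d\mu}{t-\zeta},\qquad X_j=g-\sum_{i\le j}\gamma_i\hat p_i,\qquad Y_j=-1+\sum_{i\le j}\beta_i\hat p_i.
$$
Integrating (3.2) against $(t-\zeta)^{-1}$, and applying Bessel's inequality to that function, we obtain
$$
(\zeta-s_j)\hat p_j=\beta_jX_{j-1}+\gamma_jY_{j-1},\qquad \sum_j|\hat p_j(\zeta)|^2\le\frac{\operatorname{Im}g(\zeta)}{\operatorname{Im}\zeta}. \tag{3.3}
$$
Thus both $(\Phi_j,\Psi_j)^T$ and $(X_j,Y_j)^T$ are obtained from their predecessors by multiplication with
$$
I+\frac1{\zeta-s_j}\begin{bmatrix}-\gamma_j\\\beta_j\end{bmatrix}\begin{bmatrix}\beta_j&\gamma_j\end{bmatrix}. \tag{3.4}
$$
This is a form of the classical recursion for orthogonal rational functions of the first and second kind [13].

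For $z$ to the left of $\lambda_1,s_1,\dots,s_J$, define
$$
d=\lambda_1-z,\qquad B=B_J(z)=\sum_{j\le J}\frac{\beta_j^2}{s_j-z},\qquad \Gamma=\Gamma_J(z)=\sum_{j\le J}\frac{\gamma_j^2}{s_j-z}.
$$
Given $\Lambda\ge1$, we call $(J,z)$ *admissible* if
$$
d\le\eta/\Lambda,\qquad B\le\eta/\Lambda,\qquad\Gamma\le\Lambda.
$$
The constants $C$ in this section do not depend on $\eta$ or $\Lambda$. We fix $\eta=\eta(K,q)\le\min\{1/400,1/(4K)\}$ small enough for the four lemmas below.

**Lemma 3.1.** Let $(J,z)$ be admissible, $0\le j\le J$, and $\operatorname{Re}\zeta\le z$. Then $|\Phi_j(\zeta)|\ge1/2$ and $|\Psi_j(\zeta)|\le5\eta/\Lambda$. If also $\operatorname{Im}\zeta>0$ and $|g(\zeta)|\le\Lambda$, then $|Y_j(\zeta)|\ge1/2$ and $|X_j(\zeta)|\le11\Lambda$.

*Proof.* Give $\mathbb C^2$ the norm $|x|+\kappa|y|$ with $\kappa=\Lambda/\sqrt\eta$. The rank-one term in (3.4) has operator norm at most $2(\gamma_j^2/\kappa+\kappa\beta_j^2)/(s_j-z)$. These bounds sum to at most $4\sqrt\eta$. Every partial product is therefore within $e^{4\sqrt\eta}-1\le5\sqrt\eta$ of the identity. Apply this to the initial vectors $(1,0)^T$ and $(g,-1)^T$, whose norms are $1$ and at most $2\kappa$. ∎

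### 3.2. An Approximate Secular Equation

**Lemma 3.2.** Let $(J,z)$ be admissible. For $v\in\mathcal S_0$ and $u=\sum_{j\le J}c_jp_j$, put $N^2=\sum_j(s_j-z)c_j^2$. Then
$$
|Q_z(u,u)-N^2|\le2\sqrt{B\Gamma}\,N^2,\qquad \Big|Q_z(v,u)-\langle v,1\rangle\sum_j\beta_jc_j\Big|\le Cd\sqrt\Lambda\,\|v\|N. \tag{3.5}
$$
Moreover, the following hold with a constant $C_1\ge1$.

**(i)** If $Q_z\ge0$ on $\mathcal S_0+\mathcal U_J$, then $B\le C_1d$.

**(ii)** If $B\le d/16$, then $Q_z\ge0$ on $\mathcal S_0+\mathcal U_J$.

*Proof.* The Cauchy–Schwarz inequality gives $\sum|\beta_jc_j|\le\sqrt BN$ and $\sum|\gamma_jc_j|\le\sqrt\Gamma N$. With (3.1), this proves the first estimate.

Next, $\sum\beta_j^2\le dB$ and $\sum\gamma_j^2\le d\Gamma$. In particular $\|\Psi_j\|\le1$, and also $\|\Phi_j\|\le1$. By (3.2) and Lemma 2.4(ii),
$$
|\langle v,p_j\rangle|=|v(s_j)\gamma_j+\langle v_{[s_j]},(t-s_j)p_j\rangle|\le C(|\beta_j|+|\gamma_j|)\|v\|.
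$$
Using (3.2) again,
$$
Q_z(v,p_j)-\beta_j\langle v,1\rangle=(s_j-z)\langle v,p_j\rangle+\sum_{i<j}(\gamma_j\beta_i-\beta_j\gamma_i)\langle v,p_i\rangle.
$$
We have $\sum|\beta_i|(|\beta_i|+|\gamma_i|)\le2d$ and $\sum|\gamma_i|(|\beta_i|+|\gamma_i|)\le2d\Lambda$. So the right-hand side has modulus at most $Cd(|\gamma_j|+\Lambda|\beta_j|)\|v\|$. Summing against $c_j$ gives the second estimate.

For small $\eta$, the two error bounds in (3.5) are at most $N^2/2$ and $\sqrt d\,\|v\|N/4$.

For (i), take $v=\varphi$ and $c_j=\beta_j/(s_j-z)$. Then $N^2=B$ and $Q_z(\varphi,\varphi)=d$. The Cauchy–Schwarz inequality for $Q_z$ yields $aB-\sqrt{dB}/4\le\sqrt{3dB/2}$, so $B\le4d/a^2$.

For (ii), we have $Q_z(v+u,v+u)\ge d\|v\|^2-\sqrt d\,\|v\|N+N^2/2\ge0$. ∎

### 3.3. Bounds on the Coefficients

The next lemma says that each new interpolation point is weakly coupled, however close it lies to an eigenvalue.

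**Lemma 3.3 (Weak coupling).** Let $s_{J+1}=\dots=s_{J+q}=\lambda$. Suppose that $(J,\lambda-h)$ is admissible and that $|g|\le\Lambda$ at the points $\zeta_r=\lambda-h+\mathrm irh$, $r=1,\dots,q$. Then, with a constant $C_2\ge1$,
$$
\beta_j^2\le C_2h,\qquad\gamma_j^2\le C_2\Lambda^2h \tag{3.6}
$$
for $J<j\le J+q$.

*Proof.* By (3.2)–(3.4),
$$
p_j=P\Phi_J+\tilde P\Psi_J,\qquad \hat p_j=PX_J+\tilde PY_J.
$$
Here $P$ and $\tilde P$ are polynomials in $h/(t-\lambda)$ of degree at most $q$, without constant terms. Their linear coefficients are $\beta_j/h$ and $\gamma_j/h$. Write $[P]$ for the largest modulus of a coefficient of $P$.

For $r=1,\dots,q$, the interval $[\lambda-2rh,\lambda-(2r-1)h]$ contains an atom $t_r$ with $p_j(t_r)^2\le K/h$. Also $|\hat p_j(\zeta_r)|^2\le C/h$ by (3.3). Lagrange interpolation shows that $[P]$ is comparable to both $\max_r|P(t_r)|$ and $\max_r|P(\zeta_r)|$, with constants depending only on $q$. The same holds for $\tilde P$. Lemma 3.1 at the two sets of points now gives
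$$
[P]\le C\big(h^{-1/2}+(\eta/\Lambda)[\tilde P]\big),\qquad[\tilde P]\le C\big(h^{-1/2}+\Lambda[P]\big).
$$
For small $\eta$, these imply $[P]\le Ch^{-1/2}$ and $[\tilde P]\le C\Lambda h^{-1/2}$. ∎

Lemma 3.2(i) lets the iteration control $B$. The following lemma controls $\Gamma$ at the price of a logarithm.

**Lemma 3.4.** Let $\Lambda=C_0L$ with $C_0$ sufficiently large. If $(J,z)$ is admissible and $z\le s_J-h$, then $\Gamma\le\Lambda/2$.

*Proof.* Let $\zeta=z+\mathrm iy$ with $h\le y\le1$. Lemma 2.4(i) gives $|g(\zeta)|\le\Lambda$. Solving (3.3) for $\gamma_j$ and using Lemma 3.1,
$$
\sum_{j\le J}\frac{\gamma_j^2}{|\zeta-s_j|^2}\le\frac Cy+C\Lambda^2\sum_{j\le J}\frac{\beta_j^2}{|\zeta-s_j|^2}.
$$
For $h\le x\le1/2$, the integral $\int_h^1(x^2+y^2)^{-1}dy$ lies between $1/(5x)$ and $\pi/(2x)$. Integration over $y$ therefore gives $\Gamma\le CL+C\Lambda^2B\le CL+C\eta\Lambda\le\Lambda/2$. ∎

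## 4. The Speed of the Iterates

Two elementary inequalities produce the logarithm in (1.1).

**Lemma 4.1.**

**(i)** Let $H,D>0$. Suppose that
$$
\sum_{1\le i\le\ell,\ \lambda_i>z}\frac H{\lambda_i-z}\ge\lambda_1-z \tag{4.1}
$$
for all but finitely many $z\in(\lambda_1-D,\lambda_1)$. Then $(1-2\varepsilon)D^2\le2H\ell\log(\ell/\varepsilon)$ for $0<\varepsilon<1/2$. In particular, $D^2\le4H\ell\log(4\ell)$.

**(ii)** If $x_1<\dots<x_r$ and $r\ge2$, then
$$
(x_r-x_1)\sum_{i<k}\frac1{x_k-x_i}\ge r^2\max\Big\{\frac{\log r}8,\ \log r-2\Big\}.
$$

*Proof.* For (i), remove the intervals $[\lambda_i-\varepsilon D/\ell,\lambda_i]$ and integrate (4.1) over the rest. The left-hand side gives at most $H\ell\log(\ell/\varepsilon)$, and the right-hand side at least $D^2/2-\varepsilon D^2$.

For (ii), note that $\sum_i(x_{i+p}-x_i)\le p(x_r-x_1)$. By the Cauchy–Schwarz inequality, the left-hand side is at least $\sum_{p<r}(r-p)^2/p$. Keeping only $p\le r/2$ gives the first bound, and expanding the square gives the second. ∎

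### 4.1. Flat Spectral Measures

**Theorem 4.2 (Upper bound on the speed).** Let $q\ge1$, and let Assumption 2.2 hold with $h$ sufficiently small. Then
$$
D_\ell\le C\sqrt{h\ell\log(\ell+1)}\qquad\text{for }1\le\ell\le\frac c{h\log^3(1/h)}.
$$

*Proof.* Put $\Lambda=C_0L$, $d_0=\eta/(2C_1\Lambda)$, $z_0=\lambda_1-d_0$ and $H=16qC_2h$. Choose $c$ so that, in the stated range,
$$
4H\ell\log(4\ell)\le d_0^2/4. \tag{4.2}
$$
We show by induction that $\lambda_\ell\ge\lambda_1-d_0/2$ and that $(q(\ell-1),\lambda_\ell-h)$ is admissible. This is clear for $\ell=1$.

Assume it holds up to $\ell$. Lemma 3.3 gives (3.6) for all $j\le q\ell$. Hence, for $1\le i\le\ell$,
$$
B_{qi}(z_0)\le\frac{H\ell}{8d_0}\le\frac\eta{2\Lambda},\qquad\Gamma_{qi}(z_0)\le\frac\Lambda2.
$$
Both functions are continuous and nondecreasing in $z$. By Lemma 3.4, $\Gamma_{qi}$ cannot enter $(\Lambda/2,\Lambda]$ while $B_{qi}\le\eta/\Lambda$ and $z\le\lambda_i-h$. Consequently,
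$$
z\in[z_0,\lambda_i-h]\ \text{ and }\ B_{qi}(z)\le\eta/\Lambda\quad\Longrightarrow\quad(qi,z)\text{ is admissible}. \tag{4.3}
$$

Let $z\ge z_0$ lie in $(\lambda_{i+1},\lambda_i)$. If $z>\lambda_i-h$, the $i$th term alone gives (4.1). Otherwise $B_{qi}(z)>d/16$, since (4.3) and Lemma 3.2(ii) would else contradict (2.1). Then (3.6) gives (4.1). Lemma 4.1(i) with $D=\min\{D_\ell,d_0\}$, together with (4.2), yields
$$
D_\ell^2\le4H\ell\log(4\ell)\le d_0^2/4. \tag{4.4}
$$

Finally, $Q_z\ge0$ on $\mathcal S_\ell$ for $z\in[z_0,\lambda_{\ell+1}-h]$. By (4.3) and Lemma 3.2(i), $B_{q\ell}$ takes no value in $(\eta/(2\Lambda),\eta/\Lambda]$ on this interval. It therefore stays at most $\eta/(2\Lambda)$, and $(q\ell,\lambda_{\ell+1}-h)$ is admissible. This completes the induction, and (4.4) is the asserted bound. ∎

### 4.2. Regular Spectral Measures

Now let $q\ge2$, and let Assumption 2.3 hold. For an inner point $\xi$, let $t_*$ be a nearest atom, and let $\mu'$ be $\mu$ with that atom removed. Then $|t_*-\xi|\le h$, all other atoms are at distance at least $h/(2K)$ from $\xi$, and
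$$
\int\frac{d\mu'}{(t-\xi)^2}\le\frac Ch,\qquad\Big|\int\frac{d\mu'}{t-\xi}\Big|\le C. \tag{4.5}
$$
The first bound follows from flatness. The second follows by comparison with $g(\xi+\mathrm ih)$, since the two kernels differ by at most $h/(t-\xi)^2$.

We write $F_\ell(z):=\sum_{i=1}^\ell h/(\lambda_i-z)$.

**Lemma 4.3.**

**(i)** Let $z<\xi_1<\dots<\xi_r$ be inner points at least $h$ apart, with no $\xi_i$ an atom. If $Q_z\ge0$ on the span of all $(t-\xi_i)^{-1}$ and $(t-\xi_i)^{-2}$, then $F:=\sum_ih/(\xi_i-z)\le C$.

**(ii)** There are constants $d_*>0$ and $C_3\ge1$ such that $D_\ell\le d_*$ implies $F_\ell(\lambda_{\ell+1})\le C_3D_\ell$.

*Proof.* Put $G=g+1$. For an inner point $\xi$ that is not an atom, define
$$
u_\xi=\frac1{t-\xi}+\frac\nu{(t-\xi)^2},\qquad\nu=-\frac{G(\xi)}{G'(\xi)},
$$
so that $\langle u_\xi,1\rangle=-1$.

With $\delta=|t_*-\xi|$, we have $|G(\xi)|\le Ch/\delta$ and $G'(\xi)\ge ch/\delta^2$. Thus
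$$
|\nu|\le C\delta,\qquad\|\nu/(t-\xi)\|^2=|\nu G(\xi)|\le Ch.
$$
By (4.5), $\int u_\xi^2\,d\mu'\le C/h$ and $|\int u_\xi\,d\mu'|\le C$. The latter forces $|u_\xi(t_*)|\le C/h$, so $\|u_\xi\|^2\le C/h$. Also, $\langle\varphi,u_\xi\rangle=-\varphi(\xi)+\langle\varphi_{[\xi]},1+\nu/(t-\xi)\rangle$ is bounded. For $x=\xi-z>0$, writing $t-z=x+(t-\xi)$ now gives
$$
Q_z(u_\xi,u_\xi)\le C(1+x/h),\qquad|Q_z(\varphi,u_\xi)-a|\le C(x+\sqrt h). \tag{4.6}
$$

For the mixed terms, partial fractions give
$$
\int\frac{(t-z)\,d\mu}{(t-s)(t-s')}=-1+G(s)\frac{s-z}{s-s'}+G(s')\frac{s'-z}{s'-s}.
$$
Apply $(1+\nu\partial_s)(1+\nu'\partial_{s'})$ at $(\xi,\xi')$. Since $G(\xi)+\nu G'(\xi)=0$, the second term becomes
$$
\nu G(\xi)\,(1+\nu'\partial_{s'})\frac{z-s'}{(\xi-s')^2}\Big|_{s'=\xi'},
$$
and the third is symmetric to it. If $x$, $x'=\xi'-z$ and $|x-x'|$ are all at least $h$, it follows that
$$
Q_z(u_\xi,u_{\xi'})\le-1+Ch\frac{x+x'}{(x-x')^2}.
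$$

For the points in (i), put $x_i=\xi_i-z$ and $u=\sum_i(h/x_i)u_{\xi_i}$. Then
$$
Q_z(u,u)\le-F^2+CF+C\sum_i\frac h{x_i}\sum_{k\ne i}\frac{h^2}{(x_i-x_k)^2}\le-F^2+CF. \tag{4.7}
$$
This proves (i).

For (ii), choose $d_*$ so small that (4.6) gives $Q_z(\varphi,u_\xi)\ge a/2$ for $x\le d_*$. Take $\xi=\lambda_i$ and $z=\lambda_{i+1}$ with $1\le i\le\ell$. The Cauchy–Schwarz inequality for $Q_z$ on $\mathcal S_i$ gives $a^2/4\le Cd_*(1+x/h)$. For small $d_*$, all these steps therefore have length at least $h$.

So (4.7) applies to $\lambda_1,\dots,\lambda_\ell$ with $z=\lambda_{\ell+1}$. We obtain $(aF/2)^2\le Q_z(\varphi,\varphi)Q_z(u,u)\le CD_\ell F$, which proves (ii). ∎

Far from $\lambda_1$, the separation of the iterates needs a different argument.

**Lemma 4.4.** There is an integer constant $r_0$ such that $\lambda_i-\lambda_{i+r_0}>h$ whenever both iterates lie in $\mathcal I$.

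*Proof.* Let $\rho\ge3$ be an integer, $r_0=\lceil2K\rho\rceil+1$, and $z=\lambda_{i+r_0}$. Let $t_0,\dots,t_{r-1}$ be the atoms in $(z-\rho h,z+\rho h)$, numbered so that $t_0\in[z-2h,z-h]$. Then $\rho\le r\le r_0$.

If the assertion fails, there are $r$ earlier iterates $\xi_1,\dots,\xi_r$ in $(z,z+h]$. By (2.1), the function
$$
u(t)=\prod_{j=1}^{r-1}(t-t_j)\Big/\prod_{j=1}^r(t-\xi_j)
$$
satisfies $Q_z(u,u)\ge0$. The separation of the atoms gives $|u(t_0)|\ge(r-1)!/(C^rh)$.

For complex $t$ with $|t-z|\ge\rho h$, the function $(t-z)u$ is bounded by $4^r$, and it tends to one at infinity. Schwarz's lemma gives $|(t-z)^2u^2-1|\le2\cdot16^r\rho h/|t-z|$ there. By flatness and (4.5), this region contributes at most $Cr+C16^r$ to $Q_z(u,u)$. Hence
$$
Q_z(u,u)\le-((r-1)!)^2/C^{2r}+C16^r.
$$
This is negative if $\rho$ is a sufficiently large constant, a contradiction. ∎

**Theorem 4.5 (Exact order of the speed).** Let $q\ge2$, and let Assumptions 2.2 and 2.3 hold with $h$ sufficiently small.

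**(i)** For $1\le\ell\le c/(h\log(1/h))$,
$$
c\sqrt{h\ell\log(\ell+1)}\le D_\ell\le C\sqrt{h\ell\log(\ell+1)}.
$$

**(ii)** At most $C/(h\log(1/h))$ iterates lie in $\mathcal I$.

*Proof.* (i) Since $|g'(\zeta)|\le\operatorname{Im}g(\zeta)/\operatorname{Im}\zeta$, there is a *constant* $\Lambda\ge1$ that bounds $|g(x+\mathrm irh)|$ for inner $x$ and $r=1,\dots,q$. Put $d_0=\min\{d_*,\eta/(qC_2C_3\Lambda)\}$ and $H=16qC_2h$, and choose $c$ so that (4.2) holds.

We prove (3.6) for $j\le q\ell$ by induction on $\ell$. The case $\ell=1$ is Lemma 3.3 with $J=0$. Suppose it holds for $\ell$. Then $(qi,z)$ is admissible whenever $1\le i\le\ell$, $z<\lambda_i$, $d\le d_0$ and $F_i(z)\le C_3d_0$.

For $z\in(\lambda_{i+1},\lambda_i)$ with $d\le d_0$, Lemma 3.2(ii) and (2.1) thus rule out $16qC_2F_i(z)\le d$. This gives (4.1), and hence (4.4). Lemma 4.3(ii) now shows that $(q\ell,\lambda_{\ell+1}-h)$ is admissible, and Lemma 3.3 completes the induction. The upper bound is (4.4).

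For the lower bound, sum Lemma 4.3(ii) over the first $\ell$ steps and apply Lemma 4.1(ii):
$$
\frac{h(\ell+1)^2\log(\ell+1)}{8D_\ell}\le\sum_{i=1}^\ell F_i(\lambda_{i+1})\le C_3\ell D_\ell.
$$

(ii) Keep every $r_0$th iterate in $\mathcal I$, and let $r$ be the number kept. These points are at least $h$ apart by Lemma 4.4. Apply Lemma 4.3(i) with $z$ equal to each of them in turn, and with the earlier ones as the $\xi_i$. Summing and using Lemma 4.1(ii) gives $hr^2\log r\le Cr$. Thus $r\le C/(hL)$. ∎

## 5. The Effect of the Interpolation Parameter

The constants above hide the dependence on $q$. It becomes explicit when the spectrum near $\lambda_1$ resembles a lattice.

**Theorem 5.1 (Dependence on $q$).** Fix $K$ and $q\ge2$. Consider a sequence of problems satisfying Assumptions 2.2 and 2.3 with $h\to0$. Suppose there are numbers $\Delta$ and $w$, depending on the problem, such that the atoms within any distance $o(1)$ of $\lambda_1$ have gaps $(1+o(1))\Delta$ and masses $(1+o(1))w$, uniformly. If $\ell\to\infty$ and $h\ell\log\ell\to0$, then
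$$
q(q-1)-o(1)\le\frac{\pi^2w}{a^2\Delta^2}\cdot\frac{D_\ell^2}{\ell\log\ell}\le q(q+1)+o(1).
$$

*Proof.* Both $\Delta$ and $w$ are comparable to $h$. Theorem 4.5 and its proof give $D_\ell=o(1)$, $F_i(\lambda_{i+1})=o(1)$ for $i\le\ell$, and $\beta_j^2+\gamma_j^2\le Ch$ for $j\le q\ell$. All error terms below are uniform in $1\le i\le\ell$. We first estimate
$$
m_i:=\sum_{q(i-1)<j\le qi}\beta_j^2.
$$

*Step 1: the earlier poles can be ignored.* Put $\lambda=\lambda_i$, $J=q(i-1)$ and $\mathcal N=\operatorname{span}\{(t-\lambda)^{-r}:1\le r\le q\}$. For $u\in\mathcal N$, let $Zu=(t-\lambda)u-\operatorname{res}u\in\mathcal N$. Lemma 3.3 and (3.2), applied to the point $\lambda$ alone, give
$$
|\operatorname{res}u|+|\langle u,1\rangle|\le C\sqrt h\,\|u\|,\qquad\|Zu\|\le Ch\|u\|.
$$
For $j\le J$, evaluate $\langle(t-s_j)p_j,u\rangle$ in two ways:
$$
\beta_j\langle u,1\rangle+\sum_{r<j}(\gamma_j\beta_r-\beta_j\gamma_r)\langle u,p_r\rangle=(\lambda-s_j)\langle u,p_j\rangle+\gamma_j\operatorname{res}u+\langle Zu,p_j\rangle.
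$$
The norms $k_j$ of the functionals $\langle\cdot,p_j\rangle$ on $\mathcal N$ therefore satisfy $(s_j-\lambda-Ch)k_j\le Ch(1+\sum_{r<j}k_r)$. Since $F_{i-1}(\lambda)=o(1)$, this gives $\sum_{j\le J}k_j=o(1)$.

The orthogonal projector $\Pi$ onto $\mathcal U_J$ thus satisfies $\|\Pi u\|=o(1)\|u\|$ and $|\operatorname{res}\Pi u|=o(\sqrt h)\|u\|$. As $p_{J+1},\dots,p_{J+q}$ is an orthonormal basis of $(I-\Pi)\mathcal N$,
$$
m_i=\sup_{0\ne u\in\mathcal N}\frac{|\operatorname{res}u|^2}{\|u\|^2}+o(h). \tag{5.1}
$$

*Step 2: passage to a lattice.* Let $t_*$ be an atom nearest to $\lambda$. Replace $\mu$ by the measure with mass $w$ at each point $t_*+k\Delta$, $k\in\mathbb Z$. We claim that this changes $\|u\|^2$ by a factor $1+o(1)$, uniformly on $\mathcal N$.

Indeed, $[u]\le Ch^{-1/2}\|u\|$, as in the proof of Lemma 3.3. So the atoms with index $|k|>\rho$ contribute at most $C\|u\|^2/\rho$ to either squared norm. For fixed $\rho$, those with $0<|k|\le\rho$ move by $o(h)$ and stay at distance at least $ch$ from $\lambda$. The atom $t_*$ does not move, and all these masses change by a factor $1+o(1)$. Letting $\rho\to\infty$ proves the claim.

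Write $\lambda=t_*+\vartheta\Delta$ and allow complex coefficients, which does not change the supremum in (5.1). By integration by parts, the formula
$$
\Delta\,u(t_*+k\Delta)=\frac{(-1)^k}{2\pi}\int_{-\pi}^\pi f(x)e^{\mathrm i(\vartheta-k)x}\,dx\qquad(k\in\mathbb Z)
$$
defines a linear map from the polynomials $f$ of degree less than $q$ into $\mathcal N$, with
$$
|\operatorname{res}u|=\frac1{2\pi}\big|f(\pi)e^{\mathrm i\pi\vartheta}-f(-\pi)e^{-\mathrm i\pi\vartheta}\big|.
$$
By Parseval's identity, the squared lattice norm of $u$ is $(w/\Delta^2)\int|f|^2dx/(2\pi)$. In particular the map is bijective. The Legendre polynomial of degree $r$, normalized for $dx/(2\pi)$, has the values $(\pm1)^r\sqrt{2r+1}$ at $\pm\pi$. For the lattice, the supremum in (5.1) is therefore
$$
\frac{\Delta^2}{\pi^2w}\Big(\sin^2(\pi\vartheta)\sum_{\substack{0\le r<q\\ r\text{ even}}}(2r+1)+\cos^2(\pi\vartheta)\sum_{\substack{0\le r<q\\ r\text{ odd}}}(2r+1)\Big).
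$$
The two sums are $q(q-1)/2$ and $q(q+1)/2$ in some order. Thus
$$
(1-o(1))m_-\le m_i\le(1+o(1))m_+,\qquad m_\pm:=\frac{q(q\pm1)\Delta^2}{2\pi^2w}. \tag{5.2}
$$

*Step 3: the upper bound.* Let $z\in(\lambda_{i+1},\lambda_i)$ and $B=B_{qi}(z)$. We claim that $a^2B\ge(1-o(1))d$. We may assume $a^2B\le d$. Then (5.2) gives $F_i(z)\le Cd$, so $(qi,z)$ is admissible with $\Lambda$ constant and $B+\Gamma=o(1)$.

For $v\in\mathcal S_0$, Lemma 2.4(iii) gives $\langle v,1\rangle^2\le(a^2/d+C)Q_z(v,v)$. Also $d\|v\|^2\le Q_z(v,v)$. By (3.5), for $u\in\mathcal U_{qi}$,
$$
|Q_z(v,u)|\le\big(\sqrt{a^2B/d}+o(1)\big)\sqrt{Q_z(v,v)\,Q_z(u,u)}.
$$
As $Q_z$ is not positive semidefinite on $\mathcal S_i$, the factor in parentheses exceeds one. This proves the claim.

Lemma 4.1(i), with $H=(1+o(1))a^2m_+$ and $\varepsilon=1/\log\ell$, now gives $D_\ell^2\le(2+o(1))a^2m_+\ell\log\ell$.

*Step 4: the lower bound.* At $z=\lambda_{i+1}$, the test functions in the proof of Lemma 3.2(i), used with (3.5), give $a^2B\le(1+o(1))D_i$. So for some $H=(1-o(1))a^2m_-$ we have $H\sum_{k=0}^{i-1}(D_i-D_k)^{-1}\le D_i$. Since
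$$
\frac{2D_i}{D_i^2-D_k^2}=\frac1{D_i-D_k}+\frac1{D_i+D_k},
$$
Theorem 4.5(i) yields
$$
2H\sum_{k=0}^{i-1}\frac1{D_i^2-D_k^2}\le1+\frac{Hi}{D_i^2}\le1+\frac C{\log(i+1)}.
$$
Sum over $i\le\ell$ and apply Lemma 4.1(ii) to the points $D_0^2,\dots,D_\ell^2$. The result is $D_\ell^2\ge(2-o(1))a^2m_-\ell\log\ell$. ∎

In this regime, the number of factorizations needed to cover a given distance scales like $q^{-2}$, and the number of linear solves like $q^{-1}$. Derivatives thus help substantially, but no fixed $q$ changes the order in $h$.

## 6. Examples

In this section $q$ and $\tau$ are fixed and $n$ is large. In each example, $\mu$ converges weakly to a measure with a positive density on an interval. The space $\mathcal S_0$ is fixed and finite dimensional, so $\lambda_1$ converges to an interior point $\theta$ of that interval.

For comparison, the Krylov subspace generated from $e$ by $r$ solves with the fixed matrix $M-\tau I$ contains $(t-\tau)^{-r}$. Its smallest Ritz value is at most
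$$
\int t\,(t-\tau)^{-2r}d\mu\Big/\int(t-\tau)^{-2r}d\mu. \tag{6.1}
$$

### 6.1. The Second Difference Matrix

**Corollary 6.1.** Let $M=\operatorname{tridiag}(-1,2,-1)$, $\tau<0$, $q\ge2$ and $0<\varepsilon<\theta$. With constants depending on $q,\tau,\varepsilon$, the iterates satisfy
$$
\lambda_\ell>\varepsilon\quad\text{for }1\le\ell\le\frac{cn}{\log n},\qquad\quad\lambda_\ell<\varepsilon\quad\text{for }\ell\ge\frac{Cn}{\log n}.
$$
If $\ell\to\infty$ and $\ell\log\ell=o(n)$, then
$$
q(q-1)-o(1)\le\frac{nD_\ell^2}{2a^2\ell\log\ell}\le q(q+1)+o(1).
$$
The fixed shift produces a Ritz value below $\varepsilon$ with a number of solves independent of $n$.

*Proof.* With $\omega_j=j\pi/(n+1)$, the atoms are $2-2\cos\omega_j$ and their masses are $2\sin^2\omega_j/(n+1)$. Moreover,
$$
g(2-2\cos\omega)=\cos\omega-\sin\omega\,\cot((n+1)\omega).
$$
Take $h=2\pi/(n+1)$. At the points $x+\mathrm ih$ with $x$ in a compact subset of $(0,4)$, we have $|\operatorname{Im}\omega|\ge c/n$, so $g$ is bounded there. Both assumptions thus hold with $\mathcal I=[\varepsilon,(\theta+4)/2]$ and $K$ independent of $n$.

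Apply Theorems 4.5 and 5.1, noting that $\Delta^2/(\pi^2w)\sim2/n$. For the last assertion, fix $r$ so that (6.1) is below $\varepsilon$ for the limiting measure, and use weak convergence. ∎

### 6.2. A Well-Separated Eigenvalue

The delay does not require a small gap at the wanted eigenvalue. It also survives a random unitary similarity transformation; unitary preprocessing is raised in [1] as a possible way to improve convergence.

**Corollary 6.2.** Let $M=U^*\operatorname{diag}(-1,\frac1n,\dots,\frac{n-1}n)U$ with $U$ unitary, and let $\tau=-2$. The following hold with $c$ depending only on $q$.

**(i)** If all entries of $Ue$ have modulus $n^{-1/2}$, then $\lambda_\ell>0$ for $1\le\ell\le cn/\log n$ when $q\ge2$, and for $1\le\ell\le cn/\log^3n$ when $q=1$.

**(ii)** If $U$ is Haar distributed and $q\ge1$, then with probability tending to one the iterates $\lambda_\ell$, $1\le\ell\le cn/\log^4n$, are all defined and positive.

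The fixed shift finds the eigenvalue $-1$ to accuracy $\varepsilon\in(0,1)$ with $O(\log(n/\varepsilon))$ solves, in case (ii) with probability tending to one.

*Proof.* The limiting measure is Lebesgue measure on $[0,1]$, in probability in case (ii).

For (i), take $h=1/n$. Comparing the sum $g(x+\mathrm ih)$ with the corresponding integral shows that it is bounded on compact subintervals of $(0,1)$. Theorems 4.2 and 4.5 apply.

For (ii), the masses are independent standard exponential variables divided by their sum. Take $h=C\log n/n$ with $C$ large. Intervals of length $h$ determine $O(n)$ distinct sets of atoms. Chernoff's inequality and a union bound give Assumption 2.2, with fixed $K$, with probability tending to one. Apply Theorem 4.2 and Lemma 2.1(ii).

Finally, (6.1) exceeds $-1$ by at most $2\cdot4^{-r}/\mu(\{-1\})$. This mass is $1/n$ in case (i), and exceeds $n^{-2}$ with probability tending to one in case (ii). ∎

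The framework with partition parameter $m$, applied to $M\otimes I_m$, produces the same iterates as it does for $M$ with parameter one. Hence, for all fixed $m\ge1$ and $q\ge2$, there are problems of dimension $mn$ for which the lower bound $cn/\log n$ holds.

## 7. Concluding Remarks

For Hermitian pencils with a regular dense spectrum and $q\ge2$, we have determined the order of the speed at which the estimates cross the spectrum. The crossing takes order $n/\log n$ factorizations, which a local convergence theorem cannot detect.

The results give a quantitative reason for the advice in [4] to use the target in the early iterations. They also suggest a safeguard for the frameworks of [1]: keep the factorization of $A-\tau I$ and add one more derivative at $\tau$ in each iteration. In our setting this costs one solve and ensures that $\lambda_{\ell+1}$ is bounded by (6.1) with $r=q+\ell$.

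Some cases remain open. For $q=1$ we have proved only the upper bound on the speed, and we do not know whether the range in Theorem 4.2 can be extended to order $1/(h\log(1/h))$. Closing the gap between $q(q-1)$ and $q(q+1)$ would require the distribution of the phases $\vartheta$ along the iteration. Finally, our proofs rely on the variational characterization (2.1), so they do not cover the non-Hermitian problems on which [1] reports fast convergence from distant targets.
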